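\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,cite,enumitem,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{{\sf I}}
\newcommand{\h}{{\sf h}}
\newcommand{\D}{{\sf D}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{On the Energy Cost of Joint Communication and Instantaneous Detection in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In joint communication and instantaneous detection, a receiver must decide in each time slot whether the signal is present, before it knows the message that the signal carries. This work asks how much energy is needed to support a given rate together with given miss and false-alarm exponents, when slots contain many modes and the background noise is the same in both channel states. For the classical Gaussian channel, the least signal-to-noise ratio is found exactly, for every rate and every pair of positive exponents. A pilot added to an equal-energy code, with time-sharing across slots, is optimal. The main contribution is the converse. For the bosonic channel of quantum illumination, with transmissivity $\kappa$ and $N_B\geq2\kappa$ background photons per mode, the same converse determines the least energy without shared entanglement to within a factor $(N_B+1)/(N_B-\kappa)$, over all nonclassical transmitters and quantum receivers. With shared entanglement and equal exponents, the least energy is found to first order as the rate and the exponent per mode tend to zero. In that limit, and in bright noise, the energy costs of the two tasks add without entanglement, whereas with entanglement only the larger cost is paid.
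\end{abstract}

\section{Introduction}
Entanglement has two well-known uses over a lossy channel with bright thermal noise. In quantum illumination it improves the error exponent of target detection by $6$ dB over a coherent probe \cite{lloyd,tan}. In communication it multiplies the capacity by a factor that grows as $\ln(1/N_S)$ when the signal brightness $N_S$ is small \cite{bsst,hw,shi}. The two uses ask for different signals. Detection favors a probe that the receiver knows, and communication requires one that it does not know.

Yao and Jafar \cite{yj} isolated this conflict in the problem of \emph{joint communication and instantaneous detection} (JCID). The channel state changes from slot to slot and must be reported at once, while the message is decoded only after many slots. For finite-dimensional mixtures of identity, depolarizing and erasure channels, they found the optimal unentangled tradeoff and showed that superdense coding improves on it. Their channels correspond to the single-photon model of illumination \cite{lloyd}, whose large detection gain does not survive a comparison with coherent light \cite{sl}. It is therefore natural to ask what entanglement does for JCID over the bosonic channel itself.

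The main obstacle is the unentangled benchmark. Even for the classical Gaussian channel, a detector that lacks the message must tell noise from a mixture of exponentially many codewords. The best tradeoff between the rate and the two error exponents of this test is the question raised for slotted asynchronous communication by Wang, Chandar, Chung and Wornell \cite{wccw}. They settled the case in which the miss probability need not decay exponentially, and gave achievable tradeoffs otherwise, using codewords clustered on a sphere for the Gaussian channel. Weinberger and Merhav \cite{wm} computed the exact exponents of random codes. To our knowledge, no matching converse was known for the Gaussian channel when the rate and both exponents are positive.

Work on integrated sensing and communication meets the same difficulty. For a detector that lacks the message, \cite{chang} gives inner bounds. The recent quantum study \cite{om} gives inner bounds, one solved example, and a general outer bound that hands the message to the detector. Closest to our channel is \cite{erdogan}, which derives achievable regions for entanglement-assisted communication and ranging over bosonic channels. There the sensor sits at the transmitter and knows the message. For detection alone, the best exponent per photon is known \cite{ng,pannu}. Coherent states are known to be optimal among idler-free probes for asymmetric tests \cite{dpb}, and \cite{bradshaw} optimizes single-mode and two-mode probes at vanishing reflectivity.

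Our results are stated as the least energy that supports a rate $r$ and error exponents $\xi_1,\xi_2$, all per mode. A general converse (Theorem~\ref{thm:conv}) gives the exact answer for the Gaussian channel at every signal-to-noise ratio (Theorem~\ref{thm:gauss}). It also determines the unentangled bosonic answer for $N_B\geq2\kappa$, within a factor that tends to one in bright noise (Theorem~\ref{thm:unent}). The entangled answer is found to first order for $\xi_1=\xi_2=\xi$ and $r,\xi\to0$ (Theorem~\ref{thm:ent}). In this limit, for $N_B\gg1$, the least received signal-to-noise ratio $\kappa N_S/N_B$ behaves as
\begin{align}\label{eq:summax}
r+4\xi\quad\text{without entanglement},\qquad
\max\Big\{\frac{r}{\ln(1/r)},\,\xi\Big\}\quad\text{with entanglement}.
\end{align}
Thus both known gains are retained, and in addition a sum is replaced by a maximum.

The converse constructs a forged channel output that is not too unlikely under either channel state. The true output is revealed one coordinate at a time in a random basis. The predictable and unpredictable parts of each coordinate are then shrunk by different amounts. The random basis forces the unpredictable part to be nearly Gaussian, so that every code behaves like a pilot plus Gaussian data. The ingredients have precedents. Comparison with an auxiliary channel is Haroutunian's method \cite{har}, and changes of measure by predictable shifts are standard in Gaussian analysis \cite{lehec}. Reeves and Pfister \cite{rp} proved approximate Gaussianity of successive random measurements in compressed sensing. We obtain the version needed here from Bernstein's theorem, in the manner of Geng and Nair \cite{gn}.

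\vspace{0.2cm}
\noindent{\it Notation:} Logarithms are natural. $[n]=\{1,\dots,n\}$, $Y^i=(Y_1,\dots,Y_i)$, and $x^{\pm}=\max\{\pm x,0\}$. $\CN(m,w)$ is the circularly symmetric complex Gaussian law with mean $m$ and variance $w$. Differential entropy, mutual information and relative entropy are $\h$, $\I$ and $\D$. For $x>0$, $k(x)\triangleq x-1-\ln x$, so that $\D(\CN(m,w)\|\CN(0,1))=|m|^2+k(w)$.

\section{Joint Communication and Instantaneous Detection in Gaussian Noise}
We use the framework of \cite{yj}, with $L$ modes in each of $T$ time slots. The states $S_t\in\{1,2\}$ are i.i.d., with $\Pr(S_t=1)=\theta\in(0,1)$, and are unknown to the transmitter. State $1$ means that the signal reaches the receiver, and state $2$ means that only noise does.

Before the uniform message $W\in[M]$ is drawn, the parties share a state on $AB_1\cdots B_T$, of which the transmitter holds $A$. An encoder that depends on $W$ maps $A$ to the channel inputs $A_1'\cdots A_T'$. In slot $t$ the channel maps $A_t'$ to $A_t''$, and the receiver applies an instrument to $A_t''B_t$ to produce $\hat S_t$. After the last slot it measures everything that remains to produce $\hat W$. There is no feedback.

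\begin{definition}[Unentangled and entangled protocols]
A protocol is unentangled if its initial state is separable between $A$ and $B_1\cdots B_T$. An entangled protocol may use any initial state.
\end{definition}

\begin{remark}
Unentangled protocols may use common randomness, and inputs that are entangled across modes and across slots. Both classes are wider than those of \cite{yj}, where each slot has its own encoder. Our converses hold for the wider classes, and our schemes encode each slot separately.
\end{remark}

\subsection{Channels}
In the \emph{bosonic channel} \cite{tan}, fix $\kappa\in(0,1)$ and $N_B>0$. In state $1$, each input mode $\hat a$ becomes $\sqrt\kappa\,\hat a+\sqrt{1-\kappa}\,\hat e$, where $\hat e$ is an independent thermal mode with mean photon number $N_B/(1-\kappa)$. In state $2$, it is replaced by a thermal mode with mean photon number $N_B$. A protocol has \emph{brightness} $N_S$ if its inputs contain at most $TLN_S$ photons on average.

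In the classical \emph{Gaussian channel}, the input is $X_t\in\C^L$. The output is $X_t+Z_t$ in state $1$ and $Z_t$ in state $2$, where all noise coordinates are i.i.d.\ $\CN(0,1)$. Protocols for this channel are classical and may use common randomness. The power constraint is either the \emph{average} constraint $\sum_t\E\|X_t\|^2\leq TLP$, or the \emph{per-slot} constraint that $\|X_t\|^2\leq LP$ always.

\subsection{Performance metrics}
Let $P_{\sf c}$ be the maximal probability of decoding error. The miss and false-alarm probabilities are
\begin{align*}
P_{\rm I}^t\triangleq\Pr(\hat S_t=2\mid S_t=1),\qquad P_{\rm II}^t\triangleq\Pr(\hat S_t=1\mid S_t=2).
\end{align*}
Throughout, $r\geq0$ and $\xi_1,\xi_2>0$. The triple $(r,\xi_1,\xi_2)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $L$, there is a sequence of protocols with $T\to\infty$, $P_{\sf c}\to0$, and
\begin{align}\label{eq:ach}
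\frac{\ln M}{T}\geq(1-\epsilon)\theta Lr,\qquad
\max_tP_{\rm I}^t\leq e^{-(1-\epsilon)L\xi_1},\qquad
\max_tP_{\rm II}^t\leq e^{-(1-\epsilon)L\xi_2}.
\end{align}
So $r$ is the rate per mode of the slots in which the signal is present. The weighted error probability of \cite{yj} corresponds to $\xi_1=\xi_2$.

For the Gaussian channel, $P^*_{\rm avg}$ and $P^*_{\rm slot}$ denote the infimum of the powers at which $(r,\xi_1,\xi_2)$ is achievable under the two constraints. For the bosonic channel, $N_u^*$ and $N_e^*$ denote the infimum brightness for unentangled and entangled protocols.

\subsection{Useful definitions}
For $\lambda\in[0,1]$ and $v\geq0$, let $c=c(\lambda,v)\in[\lambda,1]$ be the positive root of
\begin{align}\label{eq:c}
(c-\lambda)\,c\,v=1-c,
\end{align}
and let
\begin{align}\label{eq:phi}
\phi_\lambda(v)\triangleq\lambda(c-\lambda)v+\ln c+(1-\lambda)\ln(1+cv).
\end{align}
Define
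\begin{align}\label{eq:Psi}
\Psi(r,\xi_1,\xi_2)\triangleq\max\left\{e^r-1,\ \inf_{0<\lambda<1}\frac{\lambda\xi_1+(1-\lambda)\xi_2+\phi_\lambda(e^r-1)}{\lambda(1-\lambda)}\right\}.
\end{align}
Let $\breve\Psi$ be the lower convex envelope of $\Psi$ in the variable $r\in[0,\infty)$, with $\xi_1,\xi_2$ held fixed.

\subsection{Results}
We begin with the converse. Its parameter $q$ is $0$ for the Gaussian channel and $\kappa/N_B$ for the bosonic channel.

\begin{theorem}[General converse]\label{thm:conv}
Fix $q\in[0,1/2]$ and $P\geq0$. Suppose that for all large $L$ there are a random pair $(U,X)$, with $X\in\C^L$, and a test $\varphi(u,y)\in[0,1]$ with the following properties. Here $Z$ has i.i.d.\ $\CN(0,1)$ coordinates, is independent of $(U,X)$, and $Y\triangleq X+\sqrt{1-q}\,Z$.
\begin{enumerate}[label=(\roman*)]
\item $\E\|Y\|^2\leq L(1+P)$.
\item $\h(Y\mid U)\geq L(r+\ln\pi e)$.
\item $\E[1-\varphi(U,Y)]\leq e^{-L\xi_1}$ and $\E\,\varphi(U,Z)\leq e^{-L\xi_2}$.
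\item In every orthonormal basis of $\C^L$ and for every $i$, the density of $Y_i$ given $(U,Y^{i-1})$ is at most $1/\pi$.
\end{enumerate}
Then $P\geq(1-q)\breve\Psi(r,\xi_1,\xi_2)$. If moreover $q=0$ and $\|X\|^2\leq LP$ almost surely, then $P\geq\Psi(r,\xi_1,\xi_2)$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:conv}. Condition (iv) is automatic when $q=0$. For the bosonic channel it expresses the uncertainty principle.

\begin{theorem}[Gaussian channel]\label{thm:gauss}
For all $r\geq0$ and $\xi_1,\xi_2>0$,
\begin{align}
P^*_{\rm slot}=\Psi(r,\xi_1,\xi_2),\qquad P^*_{\rm avg}=\breve\Psi(r,\xi_1,\xi_2).
\end{align}
\end{theorem}
\noindent Under the per-slot constraint, the optimal scheme gives the data the least power $e^r-1$ that the rate permits, and puts the rest in a pilot. The detector adds the correlation with the pilot to a multiple of the received energy. This codebook is of the clustered spherical kind used in \cite{wccw}. What is new is that no other scheme does better.

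\begin{theorem}[Unentangled protocols]\label{thm:unent}
For the bosonic channel with $N_B\geq2\kappa$, and all $r\geq0$ and $\xi_1,\xi_2>0$,
\begin{align}
\frac{N_B-\kappa}{\kappa}\,\breve\Psi(r,\xi_1,\xi_2)\ \leq\ N_u^*\ \leq\ \frac{N_B+1}{\kappa}\,\breve\Psi(r,\xi_1,\xi_2).
\end{align}
\end{theorem}
\noindent The upper bound uses only coherent states and heterodyne detection. Theorems~\ref{thm:gauss} and~\ref{thm:unent} are proved in Appendix~\ref{app:unent}.

\begin{theorem}[Entangled protocols at low brightness]\label{thm:ent}
Fix $\kappa\in(0,1)$ and $N_B>0$, and let $\eta\triangleq\kappa/(N_B+1)$. For $\xi_1=\xi_2=\xi$, as $r$ and $\xi$ tend to zero through positive values, in any ratio,
\begin{align}
N_e^*=(1+o(1))\max\left\{\frac{r}{\eta\ln(1/r)},\ \frac{\xi}{-\ln(1-\eta)}\right\}.
\end{align}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:ent}. The two terms are the known costs of the separate tasks, so the content of the theorem is that the same photons can serve both. The scheme restricts superdense coding to a small subset of the Bell states, as in \cite{yj}. Its receiver extends the measurement of Pannu, Helmy and El Gamal \cite{pannu} from one Bell state to many.

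\begin{remark}
Theorem~\ref{thm:ent} describes a limit. Receivers of this kind need a very large number of modes per photon to approach their limiting exponent \cite{shapiro}, and we make no claim of practicality.
\end{remark}

The following observations help to interpret the results.
\begin{enumerate}[label={\bfseries O\arabic*:},wide=3pt,leftmargin=0em]
\item As shown in Appendix~\ref{app:prop},
\begin{align}\label{eq:O1}
r+(\sqrt{\xi_1}+\sqrt{\xi_2})^2\ \leq\ \breve\Psi\ \leq\ \Psi\ \leq\ e^r-1+(\sqrt{\xi_1}+\sqrt{\xi_2})^2.
\end{align}
With Theorems~\ref{thm:unent} and~\ref{thm:ent}, this gives \eqref{eq:summax}.
\item For $N_B\geq2\kappa$, every triple $(r,\xi,\xi)$ achievable without entanglement satisfies $r+4\xi\leq\kappa N_S/(N_B-\kappa)$. By \eqref{eq:O1}, this is asymptotically tight for $N_B\gg1$ and $\kappa N_S\ll N_B$. In that regime, communicating at a fraction $x$ of capacity leaves a fraction $1-x$ of the detection exponent. The case $r=0$ shows that in bright noise no idler-free probe, however entangled across its modes, recovers a fixed part of the $6$ dB gain.
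\item For every $x<1$ and all small enough $N_S$, one entangled protocol attains both a fraction $x$ of the entanglement-assisted capacity and a fraction $x$ of the best exponent of quantum illumination.
\item The function $\Psi$ also answers the single-block question of \cite{wccw,wm} for the Gaussian channel, in which every codeword has power at most $P$ and must be decoded within its slot with vanishing error. Fano's inequality supplies condition (ii) of Theorem~\ref{thm:conv} for every smaller rate, and the code in Appendix~\ref{app:unent} is decodable within a slot.
\end{enumerate}

\begin{example}
Take the Gaussian channel with the per-slot constraint $P=3$, so that the capacity is $r=\ln4$. By Theorem~\ref{thm:gauss}, the largest common exponent at rate $r\leq\ln 4$ is $\max_\lambda\{3\lambda(1-\lambda)-\phi_\lambda(e^r-1)\}$. It equals $0.75$ at rate zero, about $0.569$ at half of capacity, and about $0.358$ at capacity. Handing the message to the detector gives only the bound $0.75$ at all three rates. A detector that used only the pilot would attain $0.75$, $0.5$ and $0$.
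\end{example}

\begin{example}
Let $\kappa=0.01$ and $N_B=20$. The two bounds in Theorem~\ref{thm:unent} differ by less than $0.22$ dB at every rate and every pair of exponents. For small $r$ and $\xi$, $N_u^*$ lies between $1999(r+4\xi)$ and $(2100+o(1))(r+4\xi)$, while $N_e^*$ is about $2100\max\{r/\ln(1/r),\xi\}$.
\end{example}

\section{Conclusion}
For the Gaussian channel, the tradeoff between the rate and the exponents of a detector that lacks the message is given by \eqref{eq:Psi} and its convex envelope. In bright noise, nonclassical light and quantum receivers barely change it unless entanglement is shared. At low brightness, shared entanglement removes the tradeoff between the rate and the common exponent to first order. The entangled tradeoff at fixed brightness remains open, as does the exact unentangled tradeoff at finite $N_B$. Both appear to need a version of Theorem~\ref{thm:conv} in which the observations are quantum.

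\appendices

\section{Properties of $\phi_\lambda$ and $\Psi$, and Proof of {\bf O1}}\label{app:prop}
For $p,v\geq0$ and $c=c(\lambda,v)$, define
\begin{align}
E_1(\lambda;p,v)&\triangleq(1-\lambda)^2p+(1-c)^2v+k(c),\\
E_2(\lambda;p,v)&\triangleq\lambda^2p+k(c+c^2v).
\end{align}
Equation \eqref{eq:c} gives
\begin{align}\label{eq:cid}
c+c^2v=1+\lambda cv,\qquad(c-\lambda)(1+cv)=1-\lambda.
\end{align}
Consider $F(x)=(1-\lambda)\ln(1+xv)-(x-\lambda)^2v-k(x)$ for $x>0$. By \eqref{eq:c} and \eqref{eq:cid}, $F(c)=\phi_\lambda(v)$ and $F'(c)=0$. We also have $k(c+c^2v)=c^2v+k(c)-\ln(1+cv)$ and $\lambda(1-c)^2+(1-\lambda)c^2=(c-\lambda)^2+\lambda(1-\lambda)$. Therefore
\begin{align}\label{eq:lagr}
\lambda E_1+(1-\lambda)E_2=\lambda(1-\lambda)(p+v)-\phi_\lambda(v).
\end{align}

Let $0<\lambda<1$. Clearly $\phi_\lambda(0)=0$. Since $F'(c)=0$, we may differentiate in $v$ with $c$ held fixed, which gives
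\begin{align}\label{eq:dphi}
\phi_\lambda'(v)=\lambda(c-\lambda)\in[0,\lambda(1-\lambda)],\qquad
\frac{d}{dr}\phi_\lambda(e^r-1)=\lambda\Big(c+\frac1c-1-\lambda\Big)\geq\lambda(1-\lambda).
\end{align}
By \eqref{eq:c}, $c$ decreases as $v$ grows, so $c+1/c$ increases. Hence
\begin{align}\label{eq:convex}
r\mapsto\phi_\lambda(e^r-1)\ \text{is convex}.
\end{align}
Integrating \eqref{eq:dphi} gives $r\leq\phi_\lambda(e^r-1)/(\lambda(1-\lambda))\leq e^r-1$. Also, $\inf_\lambda\{\xi_1/(1-\lambda)+\xi_2/\lambda\}=(\sqrt{\xi_1}+\sqrt{\xi_2})^2$. This proves the bounds on $\Psi$ in \eqref{eq:O1}. The lower bound is affine in $r$, so it holds for $\breve\Psi$ as well.

By \eqref{eq:dphi}, $\Psi$ is nondecreasing and continuous in $r$, and hence so is $\breve\Psi$. Since $\phi_\lambda\geq0$,
\begin{align}\label{eq:scale}
\Psi(r,\beta\xi_1,\beta\xi_2)\geq\beta\,\Psi(r,\xi_1,\xi_2)\qquad(0<\beta\leq1),
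\end{align}
and the same holds for $\breve\Psi$.

Finally, \eqref{eq:c} gives $\partial c/\partial\lambda=vc^2/(1+vc^2)\in[0,1]$. Since $E_2=\lambda^2p+k(1+\lambda cv)$ and $0\leq k'\leq1$ on $[1,\infty)$,
\begin{align}\label{eq:ends}
E_1(1;p,v)=0,\qquad E_2(0;p,v)=0,\qquad0\leq\frac{\partial E_2}{\partial\lambda}\leq2(p+v).
\end{align}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
All limits are for $L\to\infty$ unless stated otherwise.

\subsection{Truncation and a random basis}
Fix $\delta\in(0,1/3)$. Let $b=(1+P)/\delta$ and $G=\{\|X\|^2\leq bL\}$, and let $\mathbb P_0$ be the original probability measure. By (i) and Markov's inequality, $\delta'\triangleq\mathbb P_0(G^c)\leq\delta$. The Gaussian maximum-entropy bound on $G^c$ gives
\begin{align*}
\h(Y\mid U)\leq\ln2+(1-\delta')\,\h(Y\mid U,G)+\delta'L\ln\frac{\pi e(1+P)}{\delta'},
\end{align*}
where $\h(Y\mid U,G)$ is computed under $\mathbb P_0(\cdot\mid G)$. With (ii), this yields
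\begin{align}\label{eq:rdelta}
\Big(\frac1L\h(Y\mid U,G)-\ln\pi e\Big)^+\geq r_\delta-\frac{\ln2}{L},\qquad r_\delta\triangleq r-\delta\ln\frac{1+P}{\delta}.
\end{align}
From now on we work under $\mathbb P=\mathbb P_0(\cdot\mid G)$. The noise $Z$ is still independent of $(U,X)$. Condition (i) still holds, because the conditioning can only lower $\E\|X\|^2$. The bounds in (iii) hold with an extra factor $2$.

Let $\Theta$ be an independent Haar-random orthonormal basis of $\C^L$, and let $X_i,Y_i,Z_i$ denote coordinates in this basis. The $Z_i$ are i.i.d.\ $\CN(0,1)$ and independent of $(U,X,\Theta)$. The moments of a uniform unit vector give
\begin{align}\label{eq:mom}
\E|X_i|^2\leq b,\qquad\E\big(|X_i|^2+|X_{i+1}|^2\big)^2\leq6b^2.
\end{align}
Let $Z_1',\dots,Z_L'$ be further independent $\CN(0,1)$ variables. Let $\F_i$ be the $\sigma$-field generated by $(U,\Theta,Y^i,Z_1',\dots,Z_i')$, and let $\G_i$ be generated by $\F_i$ and $X$.

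Let $f_i$ be the density of $Y_i$ given $\F_{i-1}$. Denote its mean by $m_i$ and its variance by $1+v_i$. Then
\begin{align}\label{eq:post}
\E[X_i\mid\F_{i-1}]=m_i,\qquad\Var(X_i\mid\F_{i-1})=v_i+q,
\end{align}
so $v_i\geq-1/2$. Let $g_i$ be the density of $\CN(m_i,1+v_i)$, and let $\Delta_i=\D(f_i\|g_i)$.

\subsection{The next coordinate is nearly Gaussian}
\begin{lemma}\label{lem:gauss}
$\frac1L\sum_i\E\Delta_i\to0$.
\end{lemma}
\begin{proof}
For a law $\mu$ on $\C^2$, let $(x_1,x_2)\sim\mu$, and obtain $(y_1,y_2)$ by adding independent $\CN(0,1-q)$ noise to each coordinate. Assume that $m_4(\mu)\triangleq\E(|x_1|^2+|x_2|^2)^2$ is finite. With $\mathrm j=\sqrt{-1}$, define
\begin{align*}
\Delta(\mu)&=\ln\Big(1+\frac{\Var x_1}{1-q}\Big)-\I(x_1;y_1),\\
J(\mu)&=\I(y_1;y_2)+\I(y_1+y_2;\,y_1-y_2)+\I(y_1+\mathrm jy_2;\,y_1-\mathrm jy_2).
\end{align*}
The number $\Delta(\mu)$ is the relative entropy from the law of $y_1$ to the circular Gaussian law with the same mean and variance. It is at most $2\Var x_1\leq2\sqrt{m_4(\mu)}$.

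First, $J(\mu)=0$ implies $\Delta(\mu)=0$. Bernstein's theorem states that two independent real random variables whose sum and difference are independent are Gaussian with equal variances \cite[Sec.~III.4]{feller}. Apply it to every real linear functional on $\C$. The first two terms of $J$ then show that $y_1$ and $y_2$ are Gaussian vectors in $\mathbb R^2$ with equal covariance matrices. In particular, their pseudo-variances $\E(y_1-\E y_1)^2$ and $\E(y_2-\E y_2)^2$ are equal. The third term shows the same for $y_1$ and $\mathrm jy_2$, so the pseudo-variances are also opposite. They therefore vanish, and $y_1$ is circular Gaussian.

Next fix $\epsilon,a>0$. The set $\{\mu:m_4(\mu)\leq a\}$ is weakly compact, and $\Var x_1$ is continuous on it. Mutual information is weakly lower semicontinuous. So on this set $\Delta$ is upper semicontinuous and $J$ is lower semicontinuous. The subset where $\Delta\geq\epsilon$ is thus compact, and $J$ is bounded away from zero on it. Hence there is a constant $C=C(\epsilon,a,q)$ such that every $\mu$ satisfies
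\begin{align}\label{eq:stab}
\Delta(\mu)\leq\epsilon+C\,J(\mu)+2m_4(\mu)/\sqrt a.
\end{align}
The last term covers the case $m_4(\mu)>a$.

For $i<L$, let $\mu_i$ be the law of $(X_i,X_{i+1})$ given $\F_{i-1}$, so that $\Delta_i=\Delta(\mu_i)$. Put $h_i=\h(Y_i\mid U,\Theta,Y^{i-1})$. The law of $\Theta$ is unchanged when a fixed $2\times2$ unitary is applied to its $i$th and $(i+1)$th vectors. Swapping these two vectors shows that
\begin{align*}
\I(Y_i;Y_{i+1}\mid U,\Theta,Y^{i-1})=h_i-h_{i+1}.
\end{align*}
The same invariance shows that the three terms of $J(\mu_i)$ have equal expectations. Since $h_1\leq\ln\pi e(b+1-q)$ and $h_L\geq\ln\pi e(1-q)$,
\begin{align*}
\sum_{i<L}\E J(\mu_i)=3(h_1-h_L)\leq3\ln(1+2b).
\end{align*}
Also $\E\Delta_L\leq2b$. Now \eqref{eq:stab} and \eqref{eq:mom} give $\limsup\frac1L\sum_i\E\Delta_i\leq\epsilon+12b^2/\sqrt a$. Let $\epsilon\to0$ and $a\to\infty$.
\end{proof}

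\begin{lemma}\label{lem:neg}
$\frac1L\sum_i\E v_i^-\to0$.
\end{lemma}
\begin{proof}
Let $f_i^0$ be the density of $Y_i$ given $(U,\Theta,Y^{i-1})$ under $\mathbb P_0$. By (iv), $f_i^0\leq1/\pi$. The chain rule gives $\sum_i\E\,\D(f_i\|f_i^0)\leq\D(\mathbb P\|\mathbb P_0)\leq\ln2$. Let $\tau_i$ be the total variation distance between $g_i$ and $f_i^0$. Pinsker's inequality and Lemma~\ref{lem:gauss} give $\frac1L\sum_i\E\tau_i\to0$.

For $u>0$, the disc $|y-m_i|^2\leq u$ has mass at most $u$ under $f_i^0$. Under $g_i$ its mass is
\begin{align*}
1-e^{-u/(1+v_i)}\geq\frac{u}{1+v_i}-2u^2\geq u(1-v_i)-2u^2.
\end{align*}
Hence $-v_i\leq2u+\tau_i/u$ for all $u>0$, and so $v_i^-\leq3\sqrt{\tau_i}$. Jensen's inequality completes the proof.
\end{proof}

\subsection{A forged output}
Fix $\lambda\in[0,1]$, let $c_i=c(\lambda,v_i^+)$, and define
\begin{align}\label{eq:forge}
Y_i'=\lambda m_i+c_i(Y_i-m_i)+\sqrt{c_i-c_i^2}\,Z_i'.
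\end{align}
This variable is $\F_i$-measurable. Let $f_i'$ be its density given $\F_{i-1}$, and let $f_i''$ be its density given $\G_{i-1}$. The latter is the density of
\begin{align*}
\CN\big(\lambda m_i+c_i(X_i-m_i),\ \sigma_i^2\big),\qquad\sigma_i^2=c_i(1-qc_i)>0.
\end{align*}
Both densities are positive everywhere. Let $\gamma_w$ be the density of $\CN(0,w)$, and set
\begin{align*}
\ell_{1,i}=\ln\frac{f_i''(Y_i')}{\gamma_{1-q}(Y_i'-X_i)},\qquad
\ell_{2,i}=\ln\frac{f_i'(Y_i')}{\gamma_1(Y_i')},\qquad
\ell_s=\sum_{i\in[L]}\ell_{s,i}\quad(s=1,2).
\end{align*}
Let $Y'$ be the vector with coordinates $Y_i'$ in the basis $\Theta$. Take conditional expectations successively, given $\G_{L-1},\dots,\G_0$. At each step the factor $e^{-\ell_{1,i}}$ replaces the conditional law of $Y_i'$ by $\CN(X_i,1-q)$. Doing the same with $\F_{L-1},\dots,\F_0$ and $e^{-\ell_{2,i}}$ replaces it by $\CN(0,1)$. Therefore
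\begin{align*}
\E\big[e^{-\ell_1}(1-\varphi(U,Y'))\big]&=\E[1-\varphi(U,Y)]\leq2e^{-L\xi_1},\\
\E\big[e^{-\ell_2}\varphi(U,Y')\big]&=\E\,\varphi(U,Z)\leq2e^{-L\xi_2}.
\end{align*}
Since $\varphi+(1-\varphi)=1$, for every $\beta'<1$,
\begin{align}\label{eq:com}
\mathbb P\big(\ell_1\leq\beta'L\xi_1,\ \ell_2\leq\beta'L\xi_2\big)\leq2e^{-(1-\beta')L\xi_1}+2e^{-(1-\beta')L\xi_2}\to0.
\end{align}

We now bound $\ell_1$ and $\ell_2$. Write $x_i\simeq y_i$ if $\frac1L\sum_i(x_i-y_i)\to0$ in probability. Martingale differences with uniformly bounded variances are $\simeq0$. All the martingale differences used below have this property, because $X_i,Y_i,m_i$ and $Y_i'$ have uniformly bounded fourth moments by \eqref{eq:mom}.

\emph{False alarm.} The random map \eqref{eq:forge} takes $f_i$ to $f_i'$. It takes $g_i$ to the density $g_i'$ of $\CN(\lambda m_i,w_i)$, where $w_i=c_i+c_i^2v_i\geq1/2$. By data processing, $\D(f_i'\|g_i')\leq\Delta_i$. Any two densities satisfy $\int f\,|\ln(f/g)|\leq\D(f\|g)+\sqrt{2\D(f\|g)}$. Lemma~\ref{lem:gauss} therefore gives the first step in
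\begin{align}
\ell_{2,i}&\simeq\ln\frac{g_i'(Y_i')}{\gamma_1(Y_i')}=|Y_i'|^2-\frac{|Y_i'-\lambda m_i|^2}{w_i}-\ln w_i\notag\\
&\simeq\lambda^2|m_i|^2+k(w_i)\ \simeq\ E_2(\lambda;|m_i|^2,v_i^+).\label{eq:l2}
\end{align}
The second $\simeq$ takes the conditional mean given $\F_{i-1}$. The last one is an equality when $v_i\geq0$. When $v_i<0$, we have $c_i=1$ and the difference is $k(1+v_i)\leq v_i^-$, so Lemma~\ref{lem:neg} applies.

\emph{Miss.} Let $Q_i(x)=|(1-\lambda)m_i+(1-c_i)(x-m_i)|^2$, whose coefficients are $\F_{i-1}$-measurable. Up to a term that is known given $\G_{i-1}$, $\ell_{1,i}$ equals $|Y_i'-X_i|^2/(1-q)$ minus a standard exponential variable. Taking its conditional mean given $\G_{i-1}$,
\begin{align}\label{eq:l1a}
\ell_{1,i}\simeq\frac{Q_i(X_i)}{1-q}+k\Big(\frac{\sigma_i^2}{1-q}\Big).
\end{align}
To remove the dependence on $X_i$, consider $\hat Q_i=Q_i(Y_i)-(1-c_i)^2(1-q)$, which is adapted to both filtrations. Its conditional mean given $\G_{i-1}$ is $Q_i(X_i)$. Its conditional mean given $\F_{i-1}$ follows from \eqref{eq:post}. Hence
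\begin{align}\label{eq:l1b}
Q_i(X_i)\simeq\hat Q_i\simeq(1-\lambda)^2|m_i|^2+(1-c_i)^2(v_i^++q).
\end{align}
Here $v_i$ may be replaced by $v_i^+$ because $c_i=1$ when $v_i<0$.

For $c\in(0,1]$ and $u=1-c$, the inequalities $\ln(1-u)\leq-u-u^2/2$ and $\ln(1+x)\geq x-x^2/2$ for $x\geq0$ give
\begin{align*}
qu^2+(1-q)\,k\Big(\frac{c(1-qc)}{1-q}\Big)-k(c)
&=2qu+q\ln(1-u)-(1-q)\ln\Big(1+\frac{qu}{1-q}\Big)\\
&\leq\frac{qu^2}{2}\Big(\frac{q}{1-q}-1\Big)\leq0,
\end{align*}
since $q\leq1/2$. Define $\bar E_s(\lambda)=\frac1L\sum_iE_s(\lambda;|m_i|^2,v_i^+)$ for $s=1,2$. The last inequality and \eqref{eq:l2}--\eqref{eq:l1b} show that
\begin{align*}
\frac{\ell_1}{L}\leq\frac{\bar E_1(\lambda)}{1-q}+o(1),\qquad\frac{\ell_2}{L}\leq\bar E_2(\lambda)+o(1),
\end{align*}
where the error terms vanish in probability. Fix $\beta\in(0,1)$ and use \eqref{eq:com} with $\beta'\in(\beta,1)$. For each fixed $\lambda$, with probability tending to one,
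\begin{align}\label{eq:dich}
\bar E_1(\lambda)\geq\beta(1-q)\xi_1\quad\text{or}\quad\bar E_2(\lambda)\geq\beta\xi_2.
\end{align}

\subsection{Completing the proof}
Define the random power and rate
\begin{align*}
\bar P=\frac1L\sum_i\big(|m_i|^2+v_i^+\big),\qquad\bar r=\frac1L\sum_i\ln(1+v_i^+).
\end{align*}
They do not depend on $\lambda$, and $e^{\bar r}-1\leq\bar P$ by concavity. We have $\E(|m_i|^2+v_i)=\E|Y_i|^2-1$ and $h_i\leq\E\ln\pi e(1+v_i)$. So (i), Lemma~\ref{lem:neg} and \eqref{eq:rdelta} give
\begin{align}\label{eq:means}
\limsup\E\bar P\leq P,\qquad\liminf\E\bar r\geq r_\delta.
\end{align}

Fix $a>0$ and an integer $n$ with $2a/n\leq\beta(1-\beta)\xi_2$. With probability tending to one, \eqref{eq:dich} holds at all of $\lambda=0,1/n,\dots,1$. Suppose that it does, and that $\bar P\leq a$. Let $\lambda$ be the largest grid point at which the first alternative holds. By \eqref{eq:ends}, this point exists and is less than $1$. The second alternative holds at $\lambda+1/n$, so \eqref{eq:ends} gives $\bar E_2(\lambda)\geq\beta^2\xi_2$. In particular $\lambda>0$. By \eqref{eq:lagr}, \eqref{eq:convex} and Jensen's inequality,
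\begin{align*}
\beta^2(1-q)\big(\lambda\xi_1+(1-\lambda)\xi_2\big)\leq\lambda\bar E_1(\lambda)+(1-\lambda)\bar E_2(\lambda)\leq\lambda(1-\lambda)\bar P-\phi_\lambda(e^{\bar r}-1).
\end{align*}
Together with $e^{\bar r}-1\leq\bar P$ and \eqref{eq:scale}, this gives
\begin{align}\label{eq:pathwise}
\bar P\geq\beta^2(1-q)\,\Psi(\bar r,\xi_1,\xi_2).
\end{align}
Since $a$ is arbitrary and $\E\bar P$ is bounded, \eqref{eq:pathwise} holds with probability tending to one.

Let $\psi$ be a nondecreasing affine function with $\psi\leq\Psi(\cdot,\xi_1,\xi_2)$ on $[0,\infty)$ and $\psi(r)=\breve\Psi(r,\xi_1,\xi_2)$. The variable $\beta^2(1-q)\psi(\bar r)-\bar P$ is bounded above by a constant, because $\bar r\leq\ln(1+\bar P)$. By \eqref{eq:pathwise}, it is nonpositive with probability tending to one. Taking expectations and using \eqref{eq:means} gives $P\geq\beta^2(1-q)\psi(r_\delta)$. Letting $\beta\to1$ and $\delta\to0$ proves the first claim.

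Now let $q=0$ and $\|X\|^2\leq LP$. Then $G$ is certain, $v_i\geq0$, and $\E\bar r\geq r$. Conditioning $|Y_i|^2-1$ on $\F_{i-1}$ and on $\G_{i-1}$ gives
\begin{align*}
|m_i|^2+v_i\simeq|Y_i|^2-1\simeq|X_i|^2.
\end{align*}
Hence $\bar P\leq P+o(1)$ in probability. Moreover $\bar r^2\leq\ln^2(1+\bar P)\leq\bar P$, so $\E\bar r^2$ is bounded. It follows that $\mathbb P(\bar r\geq\beta r)$ stays bounded away from zero. Intersecting this event with \eqref{eq:pathwise} gives $P\geq\beta^2\Psi(\beta r,\xi_1,\xi_2)$. Letting $\beta\to1$ proves the second claim.\hfill\qed

\section{Proofs of Theorem \ref{thm:gauss} and Theorem \ref{thm:unent}}\label{app:unent}
\subsection{Converse proofs}
We first give the bosonic receiver a classical observation from which it can produce its quantum one. Let $q=\kappa/N_B\leq1/2$. Heterodyne the input of slot $t$, obtaining $\alpha_t\in\C^L$, and put $X_t=\sqrt q\,\alpha_t$. With independent standard complex Gaussian noise $Z_t$, the classical observation is
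\begin{align*}
O_t=\begin{cases}Y_t\triangleq X_t+\sqrt{1-q}\,Z_t,&S_t=1,\\ Z_t,&S_t=2.\end{cases}
\end{align*}
Preparing the coherent state $\ket{\sqrt{N_B}\,O_t}$ reproduces the bosonic channel. To see this, note that for a coherent input $\ket\alpha$, the vector $Y_t$ is Gaussian with mean $\sqrt q\,\alpha$ and unit covariance. The prepared state is then thermal with $N_B$ photons per mode, displaced by $\sqrt\kappa\,\alpha$. A channel is determined by its action on coherent states.

The same calculation shows that $(Y_t)_{t\in[T]}$ has the law of the heterodyne outcome of the input state after a pure-loss channel of transmissivity $q$. We use three facts about the heterodyne outcome of an $m$-mode state with mean photon number $e$.
\begin{enumerate}[label=(\alph*)]
\item Its second moment is $m+e$.
\item Its differential entropy is at least $m\ln\pi e$. This is Lieb's theorem on the Wehrl entropy \cite{lieb}.
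\item In any orthonormal basis, each coordinate has density at most $1/\pi$ given the preceding ones. Indeed, a change of basis is a passive unitary on the modes. After the preceding modes are measured, the next mode is in some state $\sigma$, and its outcome has density $\bra y\sigma\ket y/\pi$.
\end{enumerate}
For the Gaussian channel, take $q=0$ and let $X_t$ be the channel input. Then (b) and (c) hold because of the additive noise.

The initial state of an unentangled protocol is a mixture of product states, indexed by a random variable $K$ that is independent of $W$. Given $K$, the receiver's share is independent of the inputs. So $\hat S_t$ is a randomized function of $(K,O_t)$, and $\hat W$ is a randomized function of $(K,O^T)$.

Let $\mathcal T=\{t:S_t=1\}$. It is independent of $(W,K,Y^T)$, and the observations outside $\mathcal T$ are independent noise. By subadditivity and (b),
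\begin{align*}
\I(W;\hat W)\leq\I(W;O^T\mid K,S^T)
&=\h(Y_{\mathcal T}\mid K,\mathcal T)-\h(Y_{\mathcal T}\mid W,K,\mathcal T)\\
&\leq\theta\sum_{t\in[T]}\big(\h(Y_t\mid K)-L\ln\pi e\big).
\end{align*}
Suppose that \eqref{eq:ach} holds with $\epsilon<1/2$. For each large $L$, Fano's inequality gives a protocol with $\I(W;\hat W)\geq(1-2\epsilon)\theta TLr$. Draw $t$ uniformly from $[T]$ and set $U=(t,K)$ and $X=X_t$. Let $\varphi$ be the probability that the detector reports state $1$.

The conditions of Theorem~\ref{thm:conv} now hold with rate $(1-2\epsilon)r$ and exponents $(1-\epsilon)\xi_1$ and $(1-\epsilon)\xi_2$. For the bosonic channel, (a) gives $P=qN_S$. Let $\epsilon\to0$, using \eqref{eq:scale} and continuity in $r$. For the Gaussian channel we obtain $P^*_{\rm avg}\geq\breve\Psi$ and $P^*_{\rm slot}\geq\Psi$. For the bosonic channel we obtain $qN_u^*\geq(1-q)\breve\Psi$, which is the lower bound in Theorem~\ref{thm:unent}.

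\subsection{Achievability proofs}
Let $P>\Psi(r,\xi_1,\xi_2)$, $v=e^r-1$, and $p=P-v>0$. Choose $\lambda\in(0,1)$ with
\begin{align}\label{eq:choose}
\lambda(1-\lambda)P-\phi_\lambda(v)\geq\lambda\xi_1+(1-\lambda)\xi_2.
\end{align}
In each slot, the first coordinate carries the pilot $\sqrt{Lp}$. The other coordinates carry a codeword of energy exactly $(L-1)v$. There are such codes with $e^{Lr-o(L)}$ codewords and vanishing decoding error in state $1$ \cite{shannon}. Decoding within a slot defines a discrete memoryless channel that is correct with probability at least $\theta-o(1)$. By Fano's inequality, its capacity is at least $\theta Lr-o(L)$. An outer code across slots then gives the rate in \eqref{eq:ach}.

Let $y$ be the output of a slot, $c=c(\lambda,v)$, and $\nu=(1-c)/((1-\lambda)c)$. The detector reports state $1$ if
\begin{align*}
V\triangleq2\sqrt{Lp}\,\mathrm{Re}\,y_1+\nu\sum_{i=2}^L|y_i|^2
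\end{align*}
exceeds a threshold $\tau$. We have $1+(1-\lambda)\nu=1/c$, and \eqref{eq:cid} gives $1-\lambda\nu=1/(c(1+cv))$. For every codeword, Gaussian integration yields
\begin{align*}
\Lambda_1\triangleq\ln\E\big[e^{-(1-\lambda)V}\mid S_t=1\big]&=-(1-\lambda^2)Lp+(L-1)\big(\ln c-(1-c)v\big),\\
\Lambda_2\triangleq\ln\E\big[e^{\lambda V}\mid S_t=2\big]&=\lambda^2Lp+(L-1)\ln\big(c(1+cv)\big).
\end{align*}
By \eqref{eq:phi},
\begin{align*}
\lambda\Lambda_1+(1-\lambda)\Lambda_2=-L\big(\lambda(1-\lambda)P-\phi_\lambda(v)\big)+O(1).
\end{align*}
Markov's inequality gives $P_{\rm I}^t\leq e^{\Lambda_1+(1-\lambda)\tau}$ and $P_{\rm II}^t\leq e^{\Lambda_2-\lambda\tau}$. Choose $\tau$ so that the second bound equals $e^{-L\xi_2}$. By \eqref{eq:choose}, the first is then at most $e^{-L\xi_1+O(1)}$. Hence $P^*_{\rm slot}\leq\Psi$.

Under the average constraint, different slots may use different rates and powers while meeting the same exponents. This gives $P^*_{\rm avg}\leq\breve\Psi$.

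Finally, sending the coherent state $\ket{\sqrt{(N_B+1)/\kappa}\,X_t}$ and heterodyning the output turns the bosonic channel into the Gaussian channel with $P=\kappa N_S/(N_B+1)$. This gives the upper bound in Theorem~\ref{thm:unent}.\hfill\qed

\section{Proof of Theorem \ref{thm:ent}}\label{app:ent}
Write $N_1=r/(\eta\ln(1/r))$ and $N_2=\xi/(-\ln(1-\eta))$.

\subsection{Converse proof}
Nair and Gu \cite{ng} proved that any probe with mean signal photon number $e$, used with any idler and any measurement, has $\frac12(P_{\rm I}+P_{\rm II})\geq\frac14(1-\eta)^e$. Apply this to the message-averaged state of $A_t'B_t$ in a slot with $e\leq LN_S$. It follows that $N_e^*\geq N_2$.

For the rate we use the converse for entanglement-assisted communication \cite{bsst,hw,holevo}. Suppose that $m$ modes with total mean photon number $e$ are sent through the state-$1$ channel. Then the information between the message and all of the receiver's systems is at most $mC_E(e/m)$. The function $C_E$ is concave and increasing, and
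\begin{align*}
C_E(x)=g(x)+g(y)-g\Big(\frac{z+y-x-1}{2}\Big)-g\Big(\frac{z-y+x-1}{2}\Big),
\end{align*}
where $g(x)=(x+1)\ln(x+1)-x\ln x$, $y=\kappa x+N_B$, and $z=\sqrt{(x+y+1)^2-4\kappa x(x+1)}$.

Reveal $S^T$ to the decoder and apply this bound to the slots in state $1$. Averaging over $S^T$ by concavity gives $\I(W;\hat W)\leq\theta TL\,C_E(N_S)$. So $r\leq C_E(N_S)$.

As $x\to0$, $z=x+y+1-2\eta x+O(x^2)$. The last two arguments of $g$ are thus $y-\eta x+O(x^2)$ and $(1-\eta)x+O(x^2)$. Therefore $C_E(x)=\eta x\ln(1/x)+O(x)$, which gives $N_e^*\geq(1-o(1))N_1$.

\subsection{Achievability proof}
Divide each slot into $J=\lfloor L/d\rfloor$ cells of $d$ modes, leaving any other modes in vacuum. Each cell carries one photon, maximally entangled with a $d$-dimensional idler held by the receiver. The brightness is at most $1/d$. Fix $n\leq d$ and let $\omega$ be a primitive $d$th root of unity. To send $x\in[n]$, the transmitter applies phase shifts that produce
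\begin{align*}
\ket{\psi_x}=\frac1{\sqrt d}\sum_{m\in[d]}\omega^{xm}\ket{\bm e_m}\ket m,
\end{align*}
where $\ket{\bm e_m}$ is the Fock state with one photon in mode $m$.

The state-$1$ channel is a pure-loss channel of transmissivity $\eta$, followed by a quantum-limited amplifier of gain $N_B+1$ \cite{ng}. The state-$2$ channel is the same with transmissivity $0$. The amplifier maps the vacuum to the thermal state $\rho_{\rm th}=\sum_{\bm a}p(\bm a)\ket{\bm a}\bra{\bm a}$. Under $p$, the photon numbers $a_1,\dots,a_d$ are i.i.d.\ geometric, with mean $N_B$ and variance $N_B(N_B+1)$. The amplifier maps $\ket{\bm e_m}\bra{\bm e_{m'}}$ to $\hat b_m^\dagger\rho_{\rm th}\hat b_{m'}/(N_B+1)$, where $\hat b_m$ is the annihilation operator of output mode $m$.

If the photon is lost in the first stage, the receiver therefore holds $\rho_{\rm th}\otimes I_d/d$. If it survives, the receiver holds $\sum_{\bm a}p(\bm a)\ket{u_{x,\bm a}}\bra{u_{x,\bm a}}$, where
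\begin{align*}
\ket{u_{x,\bm a}}=\frac{1}{\sqrt{d(N_B+1)}}\sum_{m\in[d]}\omega^{xm}\sqrt{a_m+1}\,\ket{\bm a+\bm e_m}\ket m.
\end{align*}
The spaces $\mathcal K_{\bm a}=\mathrm{span}\{\ket{\bm a+\bm e_m}\ket m:m\in[d]\}$ are mutually orthogonal. For fixed $\bm a$, the Gram matrix of the $n$ vectors $u_{x,\bm a}$ is
\begin{align*}
\Gamma_{\bm a}(x',x)=\frac{1}{d(N_B+1)}\sum_{m\in[d]}\omega^{(x-x')m}(a_m+1).
\end{align*}
It is at least $I_n/(N_B+1)$, so it is invertible. The vectors $\hat u_{x,\bm a}=\sum_{x'}\Gamma_{\bm a}^{-1/2}(x',x)\,u_{x',\bm a}$ are thus orthonormal. The receiver measures the projectors $\sum_{\bm a}\ket{\hat u_{x,\bm a}}\bra{\hat u_{x,\bm a}}$, $x\in[n]$, together with the complement of their sum. Call the outcome $x$ a click with label $x$. Put
\begin{align*}
\varepsilon=\frac nd\cdot\frac{N_B}{N_B+1}.
\end{align*}

If the photon is lost, the state acts on $\mathcal K_{\bm a}$ as the scalar $p(\bm a)N_B/(d(N_B+1))$. The click projector has rank $n$ there. So a click has probability exactly $\varepsilon$.

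If the photon survives, a click is certain. Under $p$, each entry of $\Gamma_{\bm a}-I_n$ has mean zero and variance $N_B/(d(N_B+1))$. Since $|\sqrt t-1|\leq|t-1|$ for $t\geq0$, the probability of a wrong label is
\begin{align*}
\E\sum_{x'\neq x}\big|\Gamma_{\bm a}^{1/2}(x',x)\big|^2\leq\E\big\|(\Gamma_{\bm a}^{1/2}-I_n)\ket x\big\|^2\leq\E\big\|(\Gamma_{\bm a}-I_n)\ket x\big\|^2=\varepsilon.
\end{align*}

Take $n=\lfloor d/\ln d\rfloor$, so that $\varepsilon\to0$ and $\ln n/\ln d\to1$ as $d\to\infty$. Whatever labels are sent, the cells click independently, with probability at least $\eta$ in state $1$ and with probability $\varepsilon$ in state $2$. Fix $u\in(0,\eta)$, and report state $1$ if at least $uJ$ cells click. For $\varepsilon<u$, the Chernoff bound gives
\begin{align*}
P_{\rm I}^t\leq e^{-J\D_b(u\|\eta)},\qquad P_{\rm II}^t\leq e^{-J\D_b(u\|\varepsilon)},
\end{align*}
where $\D_b$ is the binary relative entropy. Now $\D_b(u\|\varepsilon)\to\infty$ as $d\to\infty$, and $\D_b(u\|\eta)\to-\ln(1-\eta)$ as $u\to0$.

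The same measurement outcomes carry the message. Let the labels be independent and uniform. In state $1$, each is received correctly with probability at least $\eta(1-\varepsilon)$. By Fano's inequality, each cell then carries at least $\eta(1-\varepsilon)\ln n-\ln2$ nats. Not knowing $S_t$ costs at most $\ln2$ nats per slot. So a slot is a discrete memoryless channel with capacity at least
\begin{align*}
\theta J\big(\eta(1-\varepsilon)\ln n-\ln2\big)-\ln2.
\end{align*}

Consequently, at brightness $1/d$, a triple $(r_d,\xi_d,\xi_d)$ is achievable with
\begin{align*}
r_d=(1-o(1))\,\frac{\eta\ln d}{d},\qquad\xi_d=(1-o(1))\,\frac{-\ln(1-\eta)}{d}\qquad(d\to\infty).
\end{align*}
Fix $\beta\in(0,1)$ and take $d=\lfloor\beta/\max\{N_1,N_2\}\rfloor$. The function $x\ln(1/x)$ is increasing near zero, and $\eta N_1\ln(1/N_1)=(1+o(1))r$. Hence $r_d\geq r$ and $\xi_d\geq\xi$ once $r$ and $\xi$ are small enough. Thus $N_e^*\leq1/d=(1/\beta+o(1))\max\{N_1,N_2\}$. Letting $\beta\to1$ completes the proof.\hfill\qed

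\end{document}
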